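\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\cF{\mathcal{F}}
\def\cZ{\mathcal{Z}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Douglas-Rachford Splitting Needs No Momentum: Accelerated Rates under Quadratic Growth and Exact Rates under Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Douglas-Rachford splitting (DRS) and ADMM converge at an accelerated linear rate when one term of the objective is smooth and one is strongly convex. Without strong convexity, existing analyses lose the square root, and acceleration has been obtained by adding momentum or restarts. We show that neither is needed. If one term is $L$-smooth and the sum merely has quadratic growth with constant $\nu$, then DRS with a constant step size reduces its residual by a factor $\epsilon$ in $O(\sqrt{L/\nu}\log(1/\epsilon))$ iterations, which is the optimal order. Our bound is sharp up to an absolute constant for every step size and relaxation parameter. It extends to three-operator splitting, and a doubling rule removes the need to know $\nu$. When each term has its own smoothness and strong convexity constants, we determine the worst-case rate exactly, outside a regime of very fast convergence, and obtain the optimal parameters in closed form. In both settings the rate is governed by scalar quadratic problems.
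\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{e study} the composite problem
\begin{align}\label{eq:prob}
\mathrm{minimize}_{x\in\R^d}\quad F(x)=f(x)+g(x),
\end{align}
with closed proper convex terms, and the Douglas-Rachford splitting (DRS) iteration \cite{lions}
\begin{subequations}\label{eq:drs}
\begin{align}
y_k&=\prox_{\alpha f}(x_k),\\
z_k&=\prox_{\alpha g}(2y_k-x_k),\label{eq:zstep}\\
x_{k+1}&=x_k+\lambda(z_k-y_k).
\end{align}
\end{subequations}
The step size $\alpha>0$ and the relaxation $\lambda>0$ are constant. Applied to a dual problem, \eqref{eq:drs} is ADMM \cite{eckstein}. We ask how fast this unmodified iteration converges linearly, and which parameters make it fastest.

If $f$ is $L$-smooth and $m$-strongly convex, the exact rate is known, and the best step size gives $O(\sqrt{L/m}\log(1/\epsilon))$ iterations \cite{gb,nishihara}. The same order holds when the two properties belong to different terms \cite{giselsson}. For that case, tight one-step contraction factors for monotone operators are computed in \cite{ryu}, and a faster modified iteration is given in \cite{bar}. Seidman, Fazlyab, Preciado and Pappas \cite{seidman} treat DRS as a feedback system and derive sufficient matrix inequalities in three regimes. When $f$ is smooth but not strongly convex they obtain an $O(1/k)$ rate, which they test on a rank-deficient LASSO problem.

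Problems of this last kind usually have no strongly convex term, but their objective grows quadratically away from the solution set, with some constant $\nu$. Write $\kappa=L/\nu$. Error bounds then give linear convergence of DRS \cite{pena,az}. They work by contracting the distance to the fixed points at every step, and such an argument cannot give fewer than order $\kappa$ iterations (Remark~\ref{rem:onestep}). Analyses based on descent of function values use steps of order $1/L$ \cite{patrinos,themelis,dy}; see \cite{liuhu} for recent sharp bounds with short steps. The order $\sqrt\kappa$ has been reached under growth conditions by methods with restarts or momentum \cite{necoara,fercoq,aujol}. For damped variants of DRS, a square-root speedup is known for subspaces and, locally, for basis pursuit \cite{falt,demanet}. Those results rest on eigenvalue computations.

\emph{Our Contribution:} We prove that iteration \eqref{eq:drs} itself attains the order $\sqrt\kappa$ for every smooth convex $f$ and every convex $g$ whose sum has quadratic growth (Theorem~\ref{thm:growth}). The minimizer need not be unique. To our knowledge this is the first such guarantee. For step sizes up to $1/\sqrt{\nu L}$ and $1/\nu$, a matching lower bound holds on every individual problem (Theorem~\ref{thm:instance}). We extend the rate to three operators (Theorem~\ref{thm:three}) and to unknown $\nu$ (Theorem~\ref{thm:double}). Section~\ref{sec:examples} gives consequences for ADMM, the primal-dual hybrid gradient method, consensus optimization and convex feasibility.

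We also consider terms with arbitrary individual smoothness and strong convexity constants. For $\lambda\le2$, the worst-case rate equals that of the slowest of four scalar quadratic problems whenever the latter is at least $1-\lambda/3$ (Theorem~\ref{thm:exact}). This yields the optimal $(\alpha,\lambda)$ in closed form (Theorem~\ref{thm:opt}). Some restriction of this kind is necessary (Proposition~\ref{prop:spiral}).

The certificates compare consecutive iterates through function values, whereas those of \cite{seidman} compare each iterate with the solution. Our first Lyapunov function adds a multiple of the squared residual to the Douglas-Rachford envelope of \cite{patrinos}. Potentials of a similar shape appear in nonconvex primal-dual analysis \cite{hong}. The second corresponds to an off-by-one multiplier \cite{lessard}, a tool applied to mirror descent in \cite{li}.

\section{Preliminaries}

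All norms are Euclidean, and no constant depends on $d$. The set $\cZ$ of minimizers of $F$ is assumed nonempty, and $F_\star$ is the minimum. For $0\le m<L\le\infty$, the class $\cF(m,L)$ consists of the closed proper $\varphi$ such that $\varphi-\frac m2\|\cdot\|^2$ is convex and, if $L<\infty$, $\nabla\varphi$ is $L$-Lipschitz. For $\varphi\in\cF(0,L)$ with $L<\infty$ we have \cite{nesterov}
\begin{align}
\tfrac1{2L}\|\nabla\varphi(x)-\nabla\varphi(y)\|^2
&\le\varphi(x)-\varphi(y)-\ip{\nabla\varphi(y)}{x-y}\nonumber\\
&\le\tfrac L2\|x-y\|^2.\label{eq:interp}
\end{align}
Adding two copies of the first inequality shows that $\nabla\varphi$ is $1/L$-cocoercive. We also use, for $a,b>0$,
\begin{align}\label{eq:cs}
\|p+q\|^2\le(a^{-1}+b^{-1})(a\|p\|^2+b\|q\|^2).
\end{align}

\begin{definition}[Quadratic growth]\normalfont
$F$ has quadratic growth with constant $\nu>0$ on a set $S$ if
\begin{align}\label{eq:qg}
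F(z)-F_\star\ge\tfrac\nu2\,\dist(z,\cZ)^2\quad\text{for all }z\in S.
\end{align}
\end{definition}

\begin{definition}[Slopes]\normalfont
A map $\Phi$ has slopes in $[a,b]$ if $\Phi=\nabla\varphi$, where $\varphi-\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-\varphi$ are convex.
\end{definition}

In that case $\varphi-\frac a2\|\cdot\|^2\in\cF(0,b-a)$, and $\Phi$ is $\max(|a|,|b|)$-Lipschitz. If also $\Phi(0)=0$, then
\begin{align}\label{eq:sector}
\ip{\Phi(x)-ax}{bx-\Phi(x)}\ge0.
\end{align}
The map $\prox_{\alpha f}(x)=\mathrm{argmin}_y\{\alpha f(y)+\frac12\|y-x\|^2\}$ is the gradient of $(\alpha f+\frac12\|\cdot\|^2)^*$. Hence, for $f\in\cF(m,L)$, the reflection $R_f=2\prox_{\alpha f}-I$ has slopes in $[r(L),r(m)]$ \cite{gb}, where
\begin{align}
r(a)=\frac{1-\alpha a}{1+\alpha a},\qquad r(\infty)=-1.
\end{align}

\section{Analysis of Douglas-Rachford Splitting via Lyapunov Functions}

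\subsection{The Iteration as a Feedback System}

We consider three cases.
\begin{itemize}
\item \emph{Case 1:} $f\in\cF(0,L)$ with $L<\infty$, $g\in\cF(0,\infty)$, and $F$ has quadratic growth.
\item \emph{Case 2:} as in Case 1, but $F=f+g+h$ with $h\in\cF(0,L_h)$ and $\alpha L_h\le1$. Step \eqref{eq:zstep} becomes $z_k=\prox_{\alpha g}(2y_k-x_k-\alpha\nabla h(y_k))$, which is Davis-Yin splitting \cite{dys}.
\item \emph{Case 3:} $f\in\cF(m_f,L_f)$ and $g\in\cF(m_g,L_g)$.
\end{itemize}
Outside Case 2 we set $h=0$. Define the residual and the feedback signals
\begin{align*}
e_k&=y_k-z_k, & u_k&=x_k-y_k,\\
w_k&=\alpha\nabla h(y_k), & v_k&=e_k-u_k-w_k.
\end{align*}
The optimality conditions of the proximal steps give
\begin{align}\label{eq:loop}
x_{k+1}=x_k-\lambda e_k,\quad u_k\in\alpha\partial f(y_k),\quad v_k\in\alpha\partial g(z_k).
\end{align}
When $h=0$, the iteration can also be written as
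\begin{align}\label{eq:refl}
x_{k+1}=(1-\tfrac\lambda2)x_k+\tfrac\lambda2R_gR_fx_k.
\end{align}

\subsection{Fixed Points and Scalar Test Problems}

At a fixed point $x_\star$ the residual vanishes, so $y_\star=z_\star\in\cZ$ by \eqref{eq:loop}. For $\lambda\le2$ the map \eqref{eq:refl} is nonexpansive. Thus $\|e_k\|$ is nonincreasing and $\|z_k-z_\star\|\le\|x_0-x_\star\|$. Below we assume \eqref{eq:qg} only at the points $z_k$, so in Case 1 it suffices that it hold on this ball.

Let $d=1$, $f=ax^2/2$ and $g=bx^2/2$, where an infinite coefficient denotes the indicator of $\{0\}$. Then $x_{k+1}=(1-\lambda\gamma(a,b))x_k$, with
\begin{align}\label{eq:gamma}
\gamma(a,b)=\frac{1-r(a)r(b)}2=\frac{\alpha(a+b)}{(1+\alpha a)(1+\alpha b)}.
\end{align}
In Case 3 the worst-case rate is therefore at least
\begin{align}\label{eq:rhoQ}
\rho_Q=\max_{a\in\{m_f,L_f\},\ b\in\{m_g,L_g\}}|1-\lambda\gamma(a,b)|.
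\end{align}

\subsection{Convergence Certificates}

\subsubsection{Case 1: Smooth $f$ and quadratic growth}
The first two lemmas allow $h\ne0$, so that they also serve in Case 2. Put $\ell=\alpha L$ and
\begin{align}
W_k={}&\alpha\big[(f+h)(y_k)+g(z_k)-F_\star\big]\nonumber\\
&-\ip{u_k+w_k}{e_k}+\tfrac12\|e_k\|^2.\label{eq:W}
\end{align}
For $h=0$ this is the shifted and scaled envelope of \cite{patrinos}. It need not decrease when $\ell$ is large. The next lemma shows that the term responsible is controlled by the decrease of the residual. We write $\delta e=e_{k+1}-e_k$, likewise for the other signals, and $\bar e=(e_k+e_{k+1})/2$.

\begin{lemma}\label{lem:diss}
In Cases 1 and 2,
\begin{align}
W_k-W_{k+1}\ge{}&\lambda\|\bar e\|^2+2\ip{\delta u}{\bar e}\nonumber\\
&+\tfrac{2-\lambda}4\|\delta e\|^2+\ip{\delta w}{e_k},\label{eq:dW}\\
\tfrac\lambda2(\|e_k\|^2-\|e_{k+1}\|^2)\ge{}&\tfrac{2-\lambda}2\|\delta e\|^2+\tfrac1\ell\|\delta u\|^2\nonumber\\
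&+\|\delta w\|^2-\ip{\delta w}{\delta e}.\label{eq:de}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $p_k=u_k+w_k$, so that $v_k=e_k-p_k$. We have $\delta y=-\lambda e_k-\delta u$ and $\delta z=\delta y-\delta e$. By the subgradient inequalities at $y_{k+1}$ and $z_{k+1}$, the first line of \eqref{eq:W} decreases by at least
\begin{align*}
&-\ip{p_{k+1}}{\delta y}-\ip{e_{k+1}-p_{k+1}}{\delta y-\delta e}\\
&\qquad=-\ip{e_{k+1}}{\delta y}+\ip{e_{k+1}-p_{k+1}}{\delta e}.
\end{align*}
Adding the decrease of the second line gives
\begin{align*}
W_k-W_{k+1}\ge-\ip{e_{k+1}}{\delta y}+\ip{\delta p}{e_k}+\tfrac12\|\delta e\|^2.
\end{align*}
Substituting for $\delta y$ and using $\ip{e_k}{e_{k+1}}=\|\bar e\|^2-\frac14\|\delta e\|^2$ proves \eqref{eq:dW}.

Cocoercivity of $\alpha\nabla f$ and $\alpha\nabla h$, and monotonicity of $\partial g$, give
\begin{align*}
\tfrac1\ell\|\delta u\|^2+\|\delta w\|^2&\le\ip{\delta p}{\delta y}+\ip{\delta e-\delta p}{\delta y-\delta e}\\
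&=-\lambda\ip{\delta e}{e_k}+\ip{\delta w}{\delta e}-\|\delta e\|^2.
\end{align*}
Since $\|e_k\|^2-\|e_{k+1}\|^2=-2\ip{\delta e}{e_k}-\|\delta e\|^2$, this is \eqref{eq:de}.
\end{IEEEproof}

Quadratic growth enters through the following two-sided bound.

\begin{lemma}\label{lem:sand}
Suppose that $\alpha(f+h)$ is $\ell'$-smooth and that \eqref{eq:qg} holds at $z_k$. Then $H_k=W_k+\frac{\ell'-1}2\|e_k\|^2$ satisfies
\begin{align}\label{eq:sand}
\alpha(F(z_k)-F_\star)\le H_k\le\Big(\frac2{\alpha\nu}+\ell'\Big)\|e_k\|^2.
\end{align}
\end{lemma}
\begin{IEEEproof}
The first inequality is the upper bound in \eqref{eq:interp}, applied to $\alpha(f+h)$ at $z_k$ and $y_k$. Let $z_\star$ be the minimizer nearest to $z_k$, and let $D=\|z_k-z_\star\|$. Then $H_k\ge\alpha\nu D^2/2$. The subgradient inequalities at $y_k$ and $z_k$, evaluated at $z_\star$, give
\begin{align*}
H_k&\le\ip{e_k}{z_k-z_\star}+\tfrac{\ell'}2\|e_k\|^2\\
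&\le\tfrac{\alpha\nu}4D^2+\big(\tfrac1{\alpha\nu}+\tfrac{\ell'}2\big)\|e_k\|^2.
\end{align*}
The first term on the right is at most $H_k/2$, and the claim follows.
\end{IEEEproof}

\begin{theorem}\label{thm:growth}
Let $f\in\cF(0,L)$, $g\in\cF(0,\infty)$, $\alpha>0$ and $0<\lambda<2$. Suppose that $F$ has quadratic growth with constant $\nu$ on $\{z_k\}$. Set
\begin{align}\label{eq:T}
K=1+\alpha L+\frac1{\alpha\nu},\qquad T=\frac{3K}\lambda+\frac{3\lambda}{4(2-\lambda)}.
\end{align}
Then, for all $k\ge0$,
\begin{align}
\|e_k\|^2&\le3(1-1/T)^k\|e_0\|^2,\label{eq:res}\\
F(z_k)-F_\star&\le(3K/\alpha)(1-1/T)^k\|e_0\|^2.\label{eq:obj}
\end{align}
The points $y_k$ and $z_k$ converge linearly to a minimizer. For $\lambda=1$ and $\alpha=1/\sqrt{\nu L}$ we have $T=6\sqrt{L/\nu}+15/4$.
\end{theorem}
\begin{IEEEproof}
Let $V_k=W_k+K\|e_k\|^2$ and $M=2K-\ell$. With $\ell'=\ell$ we have $V_k=H_k+\frac{M+1}2\|e_k\|^2$, and the coefficient on the right of \eqref{eq:sand} is $M-2$. Hence
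\begin{align}\label{eq:Vsand}
\alpha(F(z_k)-F_\star)+\tfrac M2\|e_k\|^2\le V_k\le\tfrac{3M}2\|e_k\|^2.
\end{align}
Add $2K/\lambda$ times \eqref{eq:de} to \eqref{eq:dW}, with $w=0$. The terms in $(\bar e,\delta u)$ form a quadratic form that satisfies
\begin{align}\label{eq:lmi}
\begin{bmatrix}\lambda&1\\1&\frac{2K}{\lambda\ell}\end{bmatrix}\succeq
\begin{bmatrix}\frac{\lambda M}{2K}&0\\0&0\end{bmatrix},
\end{align}
because the difference has positive diagonal and zero determinant. Therefore
\begin{align*}
V_k-V_{k+1}\ge\frac{\lambda M}{2K}\|\bar e\|^2+\frac{(2-\lambda)K}\lambda\|\delta e\|^2.
\end{align*}
Apply \eqref{eq:cs} to $e_k=\bar e-\frac12\delta e$. With \eqref{eq:Vsand} and $M\le2K$, this gives
\begin{align*}
V_k&\le\frac{3M}2\Big(\frac{2K}{\lambda M}+\frac\lambda{4(2-\lambda)K}\Big)(V_k-V_{k+1})\\
&\le T(V_k-V_{k+1}).
\end{align*}
Thus $V_k\le(1-1/T)^kV_0$, and \eqref{eq:Vsand} yields \eqref{eq:res} and \eqref{eq:obj}. The increments $\lambda e_k$ decay geometrically, so $x_k$ converges linearly to a fixed point. The claim for $y_k$ and $z_k$ follows from nonexpansiveness.
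\end{IEEEproof}

\begin{remark}\label{rem:swap}\normalfont
If $g$ is the smooth term, the theorem holds with $y_k$ in place of $z_k$. Replace $W_k$ by
\begin{align*}
W_k+\|e_k\|^2=\alpha[f(y_k)+g(z_k)-F_\star]+\ip{v_k}{e_k}+\tfrac12\|e_k\|^2.
\end{align*}
Since $\|e_{k+1}\|^2-\|e_k\|^2=2\ip{\delta e}{\bar e}$, inequality \eqref{eq:dW} then holds with $-\delta v$ in place of $\delta u$. So does \eqref{eq:de}, by cocoercivity of $\nabla g$. The proof of Lemma~\ref{lem:sand} applies with the roles of the two points exchanged.
\end{remark}

\begin{remark}\label{rem:onestep}\normalfont
No one-step contraction of the distance can prove Theorem~\ref{thm:growth}. Take two lines $\mathcal U,\mathcal V\subset\R^2$ meeting at the origin at angle $\vartheta$. Let $f=\frac L2\dist(\cdot,\mathcal U)^2$ and let $g$ be the indicator of $\mathcal V$, so that $\nu=L\sin^2\vartheta$. For $x_0\in\mathcal U$ and every $\alpha$,
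\begin{align*}
\|x_1\|^2=\big(1-\lambda(2-\lambda)\nu/L\big)\|x_0\|^2\ge(1-\nu/L)\|x_0\|^2.
\end{align*}
\end{remark}

\subsubsection{Case 2: Three operators}
The same Lyapunov function absorbs the forward step.

\begin{theorem}\label{thm:three}
In Case 2, let $\lambda=1$ and suppose that $F$ has quadratic growth with constant $\nu$ on $\{z_k\}$. Then \eqref{eq:res} and \eqref{eq:obj} hold with $K=3+\alpha L+1/(\alpha\nu)$ and $T=15K$.
\end{theorem}
\begin{IEEEproof}
Define $V_k$ and $M$ as before, with the new $K$. Lemma~\ref{lem:sand} with $\ell'=\ell+1$ gives $V_k=H_k+\frac M2\|e_k\|^2$ and $H_k\le M\|e_k\|^2$. So \eqref{eq:Vsand} still holds. Since $a^2-2ab+2b^2\ge(a^2+b^2)/3$, inequality \eqref{eq:de} implies
\begin{align*}
\|e_k\|^2-\|e_{k+1}\|^2\ge\tfrac2\ell\|\delta u\|^2+\tfrac13(\|\delta e\|^2+\|\delta w\|^2).
\end{align*}
Multiply by $K\ge3$ and add \eqref{eq:dW}. Use \eqref{eq:lmi}, $M\ge K$, and $\|\delta w\|^2+\ip{\delta w}{e_k}\ge-\frac14\|e_k\|^2$. Then
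\begin{align*}
V_k-V_{k+1}&\ge\tfrac12\|\bar e\|^2+\tfrac54\|\delta e\|^2-\tfrac14\|e_k\|^2\\
&\ge\big(\tfrac5{11}-\tfrac14\big)\|e_k\|^2\ge\tfrac15\|e_k\|^2,
\end{align*}
where the second line uses \eqref{eq:cs}. As $V_k\le3K\|e_k\|^2$, we obtain $V_{k+1}\le(1-1/T)V_k$.
\end{IEEEproof}

\subsubsection{Case 3: Individual smoothness and strong convexity}
The difficulty arises when the extreme slopes of $R_f$ and $R_g$ have opposite signs. The next lemma treats a normalized form of this situation.

\begin{lemma}\label{lem:loop}
Let $0<\beta<1$, $s\ge0$ and $t>0$. Put $\rho=s+t\beta$ and $\eta=(1-\beta)/(1+\beta)$. Assume
\begin{align}\label{eq:cond}
\rho\le1,\qquad t(1-\beta)\le2s,\qquad\eta(1-\rho)\le t\beta.
\end{align}
Let $\Phi$ and $\Psi$ vanish at $0$ and have slopes in $[-1,\beta]$ and $[-\beta,1]$, respectively. Then $\xi_{k+1}=s\xi_k+t\Psi(\Phi(\xi_k))$ satisfies $\|\xi_k\|^2\le\beta^{-1}\rho^{2k}\|\xi_0\|^2$.
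\end{lemma}
\begin{IEEEproof}
Write $a_k=\Phi(\xi_k)$, $b_k=\Psi(a_k)$, $p_k=\xi_k+a_k$ and $q_k=\beta\xi_k-a_k$. Note that $p_k+q_k=(1+\beta)\xi_k$. By \eqref{eq:sector},
\begin{align*}
S_k=\ip{p_k}{q_k}\ge0,\qquad S_k'=\ip{b_k+\beta a_k}{a_k-b_k}\ge0.
\end{align*}
Let $\chi\in\cF(0,1+\beta)$ have gradient $I+\Phi$ and $\chi(0)=0$. Set $\pi_k=(1+\beta)\chi(\xi_k)-\frac12\|p_k\|^2$. The first inequality in \eqref{eq:interp}, at the pairs $(\xi_k,0)$ and $(\xi_{k+1},\xi_k)$, reads
\begin{align}\label{eq:pi}
\pi_k\ge0,\qquad\ip{p_k}{q_{k+1}-q_k}\le\pi_{k+1}-\pi_k.
\end{align}
Our Lyapunov function is
\begin{align*}
U_k=(1+\beta)\|\xi_k\|^2-\eta\|p_k\|^2-2\rho\eta\pi_k.
\end{align*}
We have $\|p_k\|^2+2\rho\pi_k\le2(1+\beta)\chi(\xi_k)\le(1+\beta)^2\|\xi_k\|^2$. Hence
\begin{align}\label{eq:Usand}
\beta(1+\beta)\|\xi_k\|^2\le U_k\le(1+\beta)\|\xi_k\|^2.
\end{align}

For a scalar sequence write $\Delta X_k=X_{k+1}-\rho^2X_k$. Every vector sequence $c_k$ satisfies
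\begin{align}\label{eq:pol}
2\rho\ip{c_k}{c_{k+1}-\rho c_k}=\Delta\|c_k\|^2-\|c_{k+1}-\rho c_k\|^2.
\end{align}
Let $\omega=\xi_{k+1}-\rho\xi_k=t(b_k-\beta\xi_k)$. Expanding the two sector terms gives
\begin{align*}
\beta S_k+S_k'=\beta^2\|\xi_k\|^2-\|b_k\|^2+(1-\beta)\ip{b_k-\beta\xi_k}{a_k}.
\end{align*}
Substituting $b_k=\beta\xi_k+\omega/t$ and $a_k=p_k-\xi_k$, we get
\begin{align}
&t(\beta S_k+S_k')+\tfrac1t\|\omega\|^2+(1+\beta)\ip{\xi_k}{\omega}\nonumber\\
&\qquad=(1-\beta)\ip{p_k}{\omega}.\label{eq:key}
\end{align}
Multiply \eqref{eq:key} by $2\rho$. The second condition in \eqref{eq:cond} says that $2\rho/t\ge1+\beta$. By \eqref{eq:pol}, the left side is then at least
\begin{align*}
(1+\beta)\Delta\|\xi_k\|^2+2\rho t\beta S_k.
\end{align*}
On the right side, use
\begin{align*}
(1-\beta)\omega=\eta\big[(p_{k+1}-\rho p_k)+(q_{k+1}-q_k)+(1-\rho)q_k\big].
\end{align*}
By \eqref{eq:pol}, \eqref{eq:pi} and $\pi_{k+1}-\pi_k\le\Delta\pi_k$, that side is at most
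\begin{align*}
\eta\Delta\|p_k\|^2+2\rho\eta\Delta\pi_k+2\rho\eta(1-\rho)S_k.
\end{align*}
Therefore $\Delta U_k\le2\rho[\eta(1-\rho)-t\beta]S_k\le0$, and \eqref{eq:Usand} finishes the proof.
\end{IEEEproof}

\begin{theorem}\label{thm:exact}
Let $f\in\cF(m_f,L_f)$, $g\in\cF(m_g,L_g)$, $\alpha>0$ and $0<\lambda\le2$. Put $\rho=\max\{\rho_Q,1-\lambda/3\}$. Every fixed point $x_\star$ of \eqref{eq:drs} satisfies
\begin{align}\label{eq:exact}
\|x_k-x_\star\|\le\sqrt3\,\rho^k\|x_0-x_\star\|.
\end{align}
In particular, if $\rho_Q\ge1-\lambda/3$, then the worst-case value of $\|x_k-x_\star\|/\|x_0-x_\star\|$ lies between $\rho_Q^k$ and $\sqrt3\rho_Q^k$ for every $k$.
\end{theorem}
\begin{IEEEproof}
Let $\theta=\lambda/2$ and $s=1-\theta$. Then $\rho\le1$, $\rho-s\ge\theta/3$ and $1-\rho\le2\theta/3$. By \eqref{eq:rhoQ} and bilinearity,
\begin{align}\label{eq:prod}
|s+\theta rr'|\le\rho
\end{align}
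for all $r\in[r(L_f),r(m_f)]$ and $r'\in[r(L_g),r(m_g)]$. Let $r_f$ and $r_g$ be endpoints of largest modulus of these intervals, and put $t=\theta|r_fr_g|\le\theta$.

If $s+t\le\rho$, then \eqref{eq:refl} is $\rho$-Lipschitz and we are done. Otherwise \eqref{eq:prod} forces $\theta r_fr_g=-t$, and $\beta=(\rho-s)/t$ lies in $[1/3,1)$. Define
\begin{align*}
\Phi(\xi)&=-\big[R_f(x_\star+\xi)-R_f(x_\star)\big]/r_f,\\
\Psi(a)&=-\big[R_g(R_fx_\star-r_fa)-R_g(R_fx_\star)\big]/(r_fr_g).
\end{align*}
Then $\xi_k=x_k-x_\star$ obeys the recursion of Lemma~\ref{lem:loop}.

The slopes of $\Phi$ are the numbers $-r/r_f$. They are at least $-1$, and they are at most $\beta$ because $-tr/r_f=\theta rr_g\le\rho-s$. Likewise the slopes $r'/r_g$ of $\Psi$ lie in $[-\beta,1]$. Inequality \eqref{eq:prod} gives $t-s\le\rho$, which is $t(1-\beta)\le2s$. Finally $\eta\le1/2$, so $\eta(1-\rho)\le\theta/3\le t\beta$. Lemma~\ref{lem:loop} now gives \eqref{eq:exact}. The scalar problems in \eqref{eq:rhoQ} give the lower bound.
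\end{IEEEproof}

\section{Sharpness and Parameter Selection}

\subsubsection{Case 1: Smooth $f$ and quadratic growth}
Theorem~\ref{thm:growth} is sharp up to an absolute constant for all $(\alpha,\lambda)$. The scalar problems $(a,b)=(0,\nu)$, $(L,\infty)$ and $(0,\infty)$ satisfy its hypotheses. By \eqref{eq:gamma}, the largest of their rates, $\rho_0$, satisfies
\begin{align*}
1-\rho_0\le\min\Big\{\frac{\lambda\alpha\nu}{1+\alpha\nu},\ \frac\lambda{1+\alpha L},\ 2-\lambda\Big\}.
\end{align*}
Hence $T\le7.5/(1-\rho_0)$. In these three problems $g$ is strongly convex, so growth of the sum is as good as strong convexity of $g$, up to a constant factor.

No other method has a better order. Even for two smooth strongly convex terms, deterministic algorithms with gradient and proximal oracles need $\Omega(\sqrt\kappa\log(1/\epsilon))$ calls when $\kappa$ and the dimension are large \cite{ws}.

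For moderate step sizes the bound also describes each problem separately.

\begin{theorem}\label{thm:instance}
Fix $f\in\cF(0,L)$, $g\in\cF(0,\infty)$, $\alpha>0$ and $0<\lambda<2$. Suppose that the largest $\nu\ge0$ for which \eqref{eq:qg} holds on $\R^d$ is finite. Let $N$ be the least positive integer such that $\|e_N\|\le\frac12\|e_0\|$ for every $x_0$, with $N=\infty$ if there is none. If $\nu=0$, then $N=\infty$. Otherwise
\begin{align*}
\frac1{4\lambda\alpha\nu}\le N\le\lceil5T/2\rceil.
\end{align*}
In particular, $1/4\le\alpha\nu N\le26$ whenever $\lambda=1$ and $\alpha\le\min\{1/\nu,1/\sqrt{\nu L}\}$.
\end{theorem}
\begin{IEEEproof}
The upper bound follows from \eqref{eq:res}, since $3\exp(-5/2)<1/4$. In the last statement, $T\le10/(\alpha\nu)$ and $\alpha\nu\le1$.

Now suppose $N<\infty$. Since $\|e_k\|$ is nonincreasing, $\sum_k\|e_k\|\le2N\|e_0\|$. So $x_k$ converges to a fixed point within distance $2\lambda N\|e_0\|$ of $x_0$, and
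\begin{align*}
\dist(y_0,\cZ)\le2\lambda N\|e_0\|.
\end{align*}
Given $\xi\in\partial F(y)$, start from $x_0=y+\alpha\nabla f(y)$. Then $y_0=y$ and $z_0=\prox_{\alpha g}(y-\alpha\nabla f(y))$. Also $y=\prox_{\alpha g}(y-\alpha\nabla f(y)+\alpha\xi)$, so $\|e_0\|\le\alpha\|\xi\|$. Thus $\dist(y,\cZ)\le\mu\|\xi\|$ with $\mu=2\lambda\alpha N$.

Such an error bound implies growth, as is well known \cite{dl}. For any $z$, take $y=\prox_{\mu F}(z)$ and $\xi=(z-y)/\mu$. Then $\dist(z,\cZ)\le2\|z-y\|$, and
\begin{align*}
F(z)-F_\star\ge\ip{\xi}{z-y}\ge\dist(z,\cZ)^2/(4\mu).
\end{align*}
Hence $\nu\ge1/(2\mu)$.
\end{IEEEproof}

The constant $\nu$ is rarely known, but \eqref{eq:res} can be tested while the method runs. Take $\lambda=1$ and begin with $\alpha=1/L$. Run \eqref{eq:drs} in epochs of $25\alpha L$ iterations. If an epoch fails to halve $\|e\|$, replace $(\alpha,x)$ by $(2\alpha,\,2x-\prox_{\alpha f}(x))$.

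\begin{theorem}\label{thm:double}
Suppose that \eqref{eq:qg} holds with some $\nu\le L$ at the points $z$ generated by this rule. For every integer $j\ge0$, within $50\sqrt\kappa\,(j+1)$ iterations the rule finds a point with
\begin{align*}
F(z)-F_\star\le6\cdot4^{-j}L^2\|e_0\|^2/\nu.
\end{align*}
\end{theorem}
\begin{IEEEproof}
If $\alpha L\ge\sqrt\kappa$, then $T\le10\alpha L$, and the epoch succeeds by \eqref{eq:res}. So $\alpha L<2\sqrt\kappa$ throughout. Each epoch has at most $50\sqrt\kappa$ iterations. The failed epochs have doubling lengths below $25\sqrt\kappa$, so together they also use at most $50\sqrt\kappa$.

We claim that the norm of $\xi=e/\alpha$ never increases. This is clear within an epoch. A doubling leaves $y$ unchanged. Its old and new values $\xi,\xi'$ satisfy
\begin{align*}
\xi-\nabla f(y)\in\partial g(y-\alpha\xi),\quad\xi'-\nabla f(y)\in\partial g(y-2\alpha\xi').
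\end{align*}
Monotonicity gives $\ip{\xi-\xi'}{2\xi'-\xi}\ge0$. Hence $(\|\xi\|-\|\xi'\|)(\|\xi\|-2\|\xi'\|)\le0$, and so $\|\xi'\|\le\|\xi\|$.

After $j$ successful epochs, $\|\xi\|\le2^{-j}L\|e_0\|$. Lemma~\ref{lem:sand} then gives $F(z)-F_\star\le(2/\nu+\alpha^2L)\|\xi\|^2\le6\|\xi\|^2/\nu$.
\end{IEEEproof}

\subsubsection{Case 2: Three operators}
The choice $\alpha=\min\{1/L_h,1/\sqrt{\nu L}\}$ in Theorem~\ref{thm:three} gives
\begin{align*}
T\le15\big(3+2\sqrt{L/\nu}+L_h/\nu\big).
\end{align*}
The dependence on the proximal term $f$ is accelerated. The dependence on $h$ is that of gradient descent, to which the method reduces when $f=g=0$.

\subsubsection{Case 3: Individual smoothness and strong convexity}
Assume $m_f+m_g>0$ and $\min(L_f,L_g)<\infty$. Formulas containing an infinite constant are understood as limits. By \eqref{eq:gamma}, the equation $\gamma(m_f,m_g)=\gamma(L_f,L_g)$ has the positive solution
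\begin{align*}
\alpha_\star=\left(\frac{(L_f-m_f)+(L_g-m_g)}{m_fL_f(L_g-m_g)+m_gL_g(L_f-m_f)}\right)^{1/2}.
\end{align*}
At this step size, put
\begin{align*}
r_+&=r(m_f)r(m_g)=r(L_f)r(L_g),\\
r_-&=\min\{r(m_f)r(L_g),\ r(L_f)r(m_g)\}.
\end{align*}

\begin{theorem}\label{thm:opt}
If $r_+\ge1/3$, then the smallest worst-case asymptotic rate of DRS in Case 3, over all $\alpha,\lambda>0$, is $\rho_\star$. It is attained at $(\alpha_\star,\lambda_\star)$, where
\begin{align*}
\rho_\star=\frac{r_+-r_-}{2-r_+-r_-},\qquad\lambda_\star=\frac4{2-r_+-r_-}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
If two of the four values of $\gamma$ in \eqref{eq:rhoQ} have ratio $c\ge1$, then $\rho_Q\ge(c-1)/(c+1)$ for every $\lambda$. Let $\gamma'$ be either $\gamma(m_f,L_g)$ or $\gamma(L_f,m_g)$. By \eqref{eq:gamma}, $\gamma'/\gamma(m_f,m_g)$ is nonincreasing in $\alpha$, and $\gamma'/\gamma(L_f,L_g)$ is nondecreasing. Use the first ratio for $\alpha\le\alpha_\star$ and the second for $\alpha\ge\alpha_\star$. For every $\alpha$, some ratio is then at least $(1-r_-)/(1-r_+)$, and so $\rho_Q\ge\rho_\star$.

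Now let $\alpha=\alpha_\star$. Since $r$ is decreasing and $r_+>0$, the numbers $r(m_f),r(m_g)$ are positive and $r(L_f),r(L_g)$ are negative. The two products defining $r_-$ are therefore negative, and they multiply to $r_+^2$. Hence $r_-\le-r_+$ and $\lambda_\star\le2$. At $\lambda_\star$ we have
\begin{align*}
\rho_Q=\rho_\star=1-\lambda_\star(1-r_+)/2\ge1-\lambda_\star/3,
\end{align*}
so Theorem~\ref{thm:exact} applies.
\end{IEEEproof}

\begin{remark}\normalfont
For $g\in\cF(0,\infty)$ we recover $\lambda_\star=2$, as in \cite{gb} and in the computations of \cite{seidman}. For $f\in\cF(0,L)$, $g\in\cF(m,\infty)$ and $\kappa=L/m\ge4$, we obtain
\begin{align*}
\alpha_\star=\frac1{\sqrt{mL}},\quad\lambda_\star=\frac{2(\sqrt\kappa+1)}{\sqrt\kappa+2},\quad\rho_\star=\frac{\sqrt\kappa}{\sqrt\kappa+2}.
\end{align*}
The bound in \cite{giselsson} is $\sqrt\kappa/(\sqrt\kappa+1)$. The modified iteration of \cite{bar} has a slightly smaller factor than $\rho_\star$, with the same leading behavior $1-2/\sqrt\kappa$.

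Even the tight one-step factors of \cite{ryu} do not reach $\rho_\star$. For $\kappa=9$ we have $\rho_\star=0.6$. Take $R_f=\frac14I+\frac34J$ and $R_g=-\frac14I+\frac34J'$ on $\R^2$. Here $J$ swaps the coordinates, and the reflection $J'$ sends the direction $(1,3)$ to the direction $(1,-1)$. From $x_0=(1,0)$ we get $\|x_1\|=0.15(\sqrt2+\sqrt{10})>0.68$.
\end{remark}

The term $1-\lambda/3$ cannot be deleted from Theorem~\ref{thm:exact}. The following spiral is in the spirit of the cycles of \cite{gtd}.

\begin{proposition}\label{prop:spiral}
Let $\alpha=\lambda=1$ and consider $f\in\cF(0,1)$ and $g\in\cF(1,\infty)$, so that $\rho_Q=1/2$. There is $\bar\rho>1/2$ such that, for every $k$, some problem on $\R^2$ has $\|x_k-x_\star\|=\bar\rho^k\|x_0-x_\star\|>0$.
\end{proposition}
\begin{IEEEproof}
Identify $\R^2$ with $\mathbb C$. Let $\mu=0.1\exp(\mathrm i\pi/3)$ and $\zeta=(1-\mu^2)/2$. Then $\bar\rho=|\zeta|$ lies in $(0.5,0.51)$, and $|\mathrm{Im}\,\zeta|<0.005$. At each point $x\in\{0,1,\zeta,\dots,\zeta^k\}$ prescribe the gradient $\mu x$ and the value $\frac12\mathrm{Re}(\mu)|x|^2$.

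Finitely many such data are interpolated by some $\varphi\in\cF(0,1)$ if they satisfy the first inequality in \eqref{eq:interp} pairwise \cite[Thm.~4]{thg}. Here that condition reads
\begin{align*}
(\mathrm{Re}\,\mu-|\mu|^2)|x-x'|^2\ge2|\mathrm{Im}\,\mu|\,|\mathrm{Im}(\overline{x'}x)|.
\end{align*}
It is clear if one point is $0$. For $x=\zeta^jx'$ with $j\ge1$, divide by $|x'|^2$. The left side is then at least $0.04\cdot0.49^2>0.009$. The right side is at most $0.2\,j|\zeta|^{j-1}|\mathrm{Im}\,\zeta|<0.002$. So $\varphi$ exists.

Let $\tilde\varphi(y)=|\mu|^2\varphi(y/\mu)$, which also lies in $\cF(0,1)$. Set
\begin{align*}
f&=\big(\tfrac14|\cdot|^2+\tfrac12\varphi\big)^*-\tfrac12|\cdot|^2,\\
g&=\big(\tfrac14|\cdot|^2-\tfrac12\tilde\varphi\big)^*-\tfrac12|\cdot|^2.
\end{align*}
These functions lie in the required classes, with $R_f=\nabla\varphi$ and $R_g=-\nabla\tilde\varphi$. Thus $R_gR_f\zeta^j=-\mu^2\zeta^j$ for $j\le k$. The origin is a fixed point, and $x_0=1$ gives $x_k=\zeta^k$.
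\end{IEEEproof}

\section{Examples}\label{sec:examples}

We list some consequences of Theorem~\ref{thm:growth}. In each one, $\nu$ denotes a growth constant valid along the iterates.

\emph{LASSO.} Let $f=\frac12\|Ax-b\|^2$ and let $g$ be a positive multiple of $\|x\|_1$. The objective is piecewise linear-quadratic, so it has quadratic growth on sublevel sets \cite{wli}. Theorem~\ref{thm:growth} applies with $L=\|A\|^2$, whatever the rank of $A$. This covers the rank-deficient experiment of \cite{seidman}. The theorem can be applied from any iterate onward, so the asymptotic rate is governed by the growth constant near the solution set.

\emph{ADMM without rank conditions.} Consider minimizing $p(\xi)+q(\zeta)$ subject to $A\xi+B\zeta=c$, with solvable ADMM subproblems. ADMM with penalty $\alpha$ is DRS on the dual problem \cite{eckstein}. If $p$ is $m$-strongly convex, its dual term is smooth with $L=\|A\|^2/m$. If the dual objective has quadratic growth, the penalty $\alpha=\sqrt{m/\nu}/\|A\|$ gives $T=O(1+\|A\|/\sqrt{m\nu})$. This includes feasible strongly convex quadratic programs with arbitrary constraint matrices.

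\emph{Primal-dual hybrid gradient.} Consider minimizing $p(x)+q(Ax)$ with $q\in\cF(0,L_q)$, using steps $\tau\sigma\|A\|^2\le1$. By \cite{ov}, the method is DRS with $\alpha=\tau$ applied to $p(x)+\iota_{\{0\}}(x')$ and $q(Ax+Cx')$. Here $\iota$ denotes an indicator function and $AA^\top+CC^\top=I/(\tau\sigma)$. The second function is $L_q/(\tau\sigma)$-smooth, and the growth constant is unchanged. Remark~\ref{rem:swap} gives
\begin{align*}
K=1+\frac{L_q}\sigma+\frac1{\tau\nu}.
\end{align*}
Balanced constant steps therefore yield $T=O(1+\|A\|\sqrt{L_q/\nu})$, with no linear systems to solve.

\emph{Consensus.} Let $f(x_1,\dots,x_n)=\sum_if_i(x_i)$ with $f_i\in\cF(0,L)$, and let $g$ be the indicator of $x_1=\dots=x_n$. Then $\nu$ is the growth constant of the average $\frac1n\sum_if_i$. Consensus DRS needs $O((1+\sqrt{L/\nu})\log(1/\epsilon))$ rounds even if no $f_i$ is strongly convex.

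\emph{Convex feasibility.} Let $C$ and $D$ be intersecting closed convex sets with $\dist(z,C)\ge c\,\dist(z,C\cap D)$ for $z\in D$. Take $f=\frac12\dist(\cdot,C)^2$ and $g=\iota_D$, so that $L=1$ and $\nu=c^2$. With $\alpha=1/c$, the method is DRS with the projection $P_C$ replaced by $(cI+P_C)/(1+c)$. For $\lambda=1$ we get $T=6/c+15/4$. Alternating projections and undamped DRS need order $1/c^2$ iterations already for two lines. The square-root speedup known for subspaces \cite{falt} thus holds globally for all linearly regular pairs of convex sets.

\section{Conclusion}

With one smooth term, quadratic growth of the objective is enough for constant-parameter DRS to reach the optimal accelerated rate. With individual smoothness and strong convexity constants, four scalar problems determine the exact rate and the best parameters, except when convergence is already very fast. Both results come from Lyapunov functions that use function values across consecutive iterates. We have not determined the best constant in Theorem~\ref{thm:growth}, the sharp threshold in Theorem~\ref{thm:exact}, or the exact rate in Case 3 for general $\lambda>2$.

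\end{document}
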